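# Safe Exploration under Time-Varying Thresholds: A Fourth-Root Regret Bound and Its Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety limit may change during an episode even though the environment does not. Wachi et al. (2023) formalized this situation as the generalized safe exploration (GSE) problem. For generalized linear constrained MDPs with dimension $d$, horizon $H$ and $T$ episodes, they stated a regret bound of $\widetilde O(H\sqrt{d^3T})$ after a warm-up. We improve it to
$$\widetilde O\Big(d\,\min\big\{\sqrt H,\ (MJH)^{1/4}\big\}\sqrt T\Big),$$
where the threshold takes $M$ values over $J$ phases. Our algorithm never violates the constraint and needs no safety margin. It requires only Bellman completeness of the shielded problem, in place of optimistic closure. For $d\ge4H$ and $2\le J\le H$, we also prove a lower bound of $\widetilde\Omega(d(JH)^{1/4}\sqrt T)$ using three threshold values. In this regime, the two bounds determine the minimax regret for large $T$, both for arbitrary thresholds and for thresholds with a bounded number of values.

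## 1 Introduction

In safety-critical reinforcement learning (RL), an agent has to respect its constraints while it is still learning. These constraints often follow a schedule. A rover, for instance, may be allowed to draw more power in some parts of a mission than in others.

The GSE problem of Wachi et al. (2023) models this by a stationary environment and a threshold $b_h$ on the safety cost at step $h$. Their main guarantee concerns the algorithm GLM-MASE. It asserts safety with high probability and regret $\widetilde O(H\sqrt{d^3T})$ after a warm-up governed by a safety margin and a minimum eigenvalue. The rate is inherited from Wang et al. (2021).

Other studies of instantaneous constraints allow noisy costs, under geometric or structural conditions on the safe actions (Amani et al., 2021; Shi et al., 2023; Roknilamouki et al., 2025). With values scaled to $[0,1]$, the last of these also has a rate of order $H\sqrt{d^3T}$. Zuo et al. (2026) obtain variance-dependent bounds for tabular problems, but allow violations.

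Even when the safe actions are known, the unconstrained literature does not give the right rate. Algorithms for time-inhomogeneous MDPs achieve $\widetilde O(d\sqrt{HT})$ for linear MDPs or under strong completeness conditions (Agarwal et al., 2023; He et al., 2023; see also Q. Zhao et al., 2026), but they do not use stationarity. Zhang et al. (2024) use stationarity to obtain $\widetilde O(d^{5.5}\sqrt T)$ for linear MDPs, but their action sets do not change with the step. The GSE problem lies between these two settings.

**Contributions.** We propose Pooled-MASE, which shares samples among steps that have the same threshold. Its regret bound improves on that of GLM-MASE by a factor of $\sqrt{dH}$ for every threshold sequence, and by $\sqrt d\,H^{3/4}$ when the number of phases is bounded. It goes below $d\sqrt{HT}$ whenever $MJ\ll H$. Under a constant safety margin, $MJ$ can be replaced by one plus the total variation of the thresholds. Finally, we show that the fourth root is necessary under our assumptions, even if the threshold changes only once.

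## 2 Preliminaries

**Definitions.** A constrained MDP (CMDP) has a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$ and an initial state $s_1$. Its transition kernel $\mathcal P$, reward $r\in[0,1]$ and safety cost $g\in[0,1]$ are unknown and stationary. As in Section 5 of Wachi et al. (2023), each action reveals $r(s,a)$, $g(s,a)$ and the next state. We write $V_r^\pi$ for the expected return of $\pi$ with discount $\gamma\in(0,1]$. The letter $C$ denotes universal constants.

**Shielded values.** The safe actions at step $h$ are $\mathcal A_h(s)=\{a:g(s,a)\le b_h\}$. If there are none, the agent makes an emergency stop, which ends the episode at a fixed penalty $c\in[0,1]$. For $u:\mathcal S\times\mathcal A\to\mathbb R$, set $V_{H+1}[u]=0$ and
$$V_h[u](s)=\begin{cases}\max_{a\in\mathcal A_h(s)}u(s,a)&\text{if }\mathcal A_h(s)\neq\emptyset,\\-c&\text{otherwise,}\end{cases}\qquad \mathcal T_hu=r+\gamma\,\mathcal PV_{h+1}[u].$$
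Both maps are nonexpansive in the supremum norm. Let $Q_h^*=\mathcal T_hQ^*_{h+1}$ and $V_h^*=V_h[Q_h^*]$. Let $\widehat V^\pi\le V_r^\pi$ be the value of $\pi$ including the penalty.

**Discounting.** We may take $\gamma=1$. Otherwise, with probability $1-\gamma$ the learner records each successor as a terminal state, where all values are zero. After the warm-up described below, it then records nothing further in that episode, but keeps following its policy. The recorded process is undiscounted and has the same operators $\mathcal T_h$ and the same values.

## 3 Problem Formulation

**Problem 1** (GSE problem; Wachi et al., 2023)**.**
$$\max_\pi V_r^\pi\quad\text{subject to}\quad\Pr[\,g(s_h,a_h)\le b_h\mid\mathcal P,\pi\,]=1\quad\text{for all }h\in[H].$$

Let $\pi^\star$ be a solution. It takes only safe actions, so $V_r^{\pi^\star}\le V_1^*(s_1)$.

The thresholds are the same in every episode. The value $b_h$ is displayed at time $h$, even after a stop, so the whole sequence is known after one episode. A *phase* is a maximal interval on which $b_h$ is constant. We write $J$ for the number of phases, $M\le J$ for the number of distinct values, and $B=\sum_{h<H}|b_{h+1}-b_h|$ for the total variation.

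**Difficulties and assumptions.** The agent must generalize across states, and it needs some safe way to start collecting data. Given known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$, let $f_\theta(s,a)=f(\langle\phi(s,a),\theta\rangle)$.

**Assumption 3.1** (Regular link)**.** The link $f:\mathbb R\to\mathbb R$ is known and $0<\underline\kappa\le f'\le\overline\kappa$. We put $\kappa=\overline\kappa/\underline\kappa$.

A link given on $[-1,1]$ can be extended linearly, and a decreasing link can be reflected.

**Assumption 3.2** (GL-CMDP)**.** We have $g=f_{\theta^g}$ for some $\theta^g$, and $|Q_h^*|\le1$. There are known closed sets $\Theta_h\subseteq\mathbb R^d$ such that the classes $\mathcal F_h=\{f_\theta:\theta\in\Theta_h\}$ and $\mathcal F_{H+1}=\{0\}$ satisfy $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$.

**Assumption 3.3** (Safe warm-up)**.** A known, possibly adaptive, rule takes only safe actions or stops. For a known $\lambda\in(0,1]$, each of its episodes satisfies $\mathbb E[\sum_h\phi(s_h,a_h)\phi(s_h,a_h)^\top\mid\text{past}]\succeq\lambda HI$.

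Assumption 3.3 makes precise the minimum-eigenvalue condition of Wachi et al. (2023). They impose it on the episodes of GLM-MASE, which can then serve as our warm-up rule.

Assumption 3.2 holds in every linear CMDP with normalized values. Wachi et al. take $\Theta_h$ to be the unit ball and $|f|\le1$, so their values have the same scale. They also require closure for functions that carry exploration bonuses, which we do not.

One difference needs care. Their closure condition is written with a maximum over all actions, whereas their proof applies it to the shielded MDP. We state it for the shielded operator, because the other version cannot support a regret bound.

**Proposition 3.4.** For every $T$ there are CMDPs with $d=H=2$ that satisfy optimistic closure for the unshielded operator, with bonus scale $\alpha_{\max}$, and on one of which any given safe algorithm has expected regret $\Omega(T/(1+\alpha_{\max}))$. Their safety margin and minimum eigenvalue are positive and depend only on $\alpha_{\max}$.

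See Appendix B for the proof.

## 4 Method

Since the dynamics are stationary, a transition observed at step $h$ is a valid sample for the Bellman update at any step $k$. Its variance may, however, be much larger when $k\ne h$. Pooled-MASE therefore tests each candidate value function both on the data of its own step and on pooled data. Put
$$\iota=\ln\frac{8\kappa dTH}{\lambda\delta},\qquad\epsilon=H^{-1/2},\qquad L=\lceil\log_4(TH)\rceil,\qquad t^\star=\Big\lceil\frac{C_0\kappa^2dH^2\iota}{\lambda}\Big\rceil,$$
where $\delta\in(0,1)$. Here $C_0$, and $C_1$ below, are sufficiently large universal constants.

**Pools.** A *group* is a singleton $\{h\}$ or a level set $\{h:b_h=b\}$. For each group $G$ and each $\ell\in[L]$, the pool $p=(G,\ell)$ stores all transitions made at steps in $G$ after the warm-up. Its matrix starts at $\Lambda_p=\lambda I$. A transition $i=(s_i,a_i,r_i,s_i')$ with feature $x_i$ enters the pool by
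$$w_i=\min\big\{1,\ 2^{-\ell}/\|x_i\|_{\Lambda_p^{-1}}\big\},\qquad\Lambda_p\leftarrow\Lambda_p+w_i^2x_ix_i^\top.$$
The weight depends on the pool, which we suppress in the notation. The warm-up transitions form one more pool, $p=0$, with unit weights.

**Uncertainty quantifiers.** The score of $\theta$ at step $k$ against a target $u$ is
$$S_{p,k}(\theta,u)=\Big\|\sum_{i\in p}w_i^2x_i\big(r_i+V_{k+1}[u](s_i')-f_\theta(s_i,a_i)\big)\Big\|_{\Lambda_p^{-1}}.$$
Given reference functions $\bar Q_k$, let $\bar\xi_{i,k}=r_i+V_{k+1}[\bar Q_{k+1}](s_i')-\bar Q_k(s_i,a_i)$. For $p=(G,\ell)$, the confidence radius is
$$\beta_{p,k}=C_1\iota\,2^{-\ell}\Big(1+\sum_{i\in p}(\bar\xi_{i,k}^2+\epsilon^2)\Big)^{1/2}.$$

**Algorithm 1** (Pooled-MASE)**.**

1. Run the warm-up rule for $t^\star$ episodes. If the observed features do not span $\mathbb R^d$, keep running it forever. Otherwise solve $\langle x_i,\theta^g\rangle=f^{-1}(g(s_i,a_i))$ for $\theta^g$.
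2. For $k=H,\dots,1$, set $\bar Q_k=f_\theta$, where $\theta$ minimizes $S_{0,k}(\theta,\bar Q_{k+1})$ over $\Theta_k$.
3. In each episode $t>t^\star$:
   - Choose $\theta_k\in\Theta_k$ for $k\in[H]$ to maximize $V_1[f_{\theta_1}](s_1)$. The constraints are $\|f_{\theta_k}-\bar Q_k\|_\infty\le\epsilon$ and $S_{p,k}(\theta_k,f_{\theta_{k+1}})\le\beta_{p,k}$, for every $k$ and every pool whose group contains $k$.
   - Set $Q_k^t=f_{\theta_k}$, or $Q_k^t=\bar Q_k$ if the constraints are infeasible.
   - Follow the policy $\pi_t$ that maximizes $Q_h^t(s,\cdot)$ over $\mathcal A_h(s)$ and stops when this set is empty. Add each transition to its pools.

**Connections to earlier methods.** The emergency stop is that of Wachi et al. (2023), and joint optimism over all steps follows Zanette et al. (2020). The layered weights and their concentration argument are adapted from H. Zhao et al. (2023), and the score follows Filippi et al. (2010). Separating the noise of $V^*$ from a small remainder goes back to Azar et al. (2017), and reference values were used by Zhang et al. (2020). Zhang et al. (2024) share samples across steps by controlling $\sum_h\|V_h^*-V_{h+1}^*\|_\infty$. Our analysis instead bounds the variances along each time shift, and uses this to decide which steps benefit from pooling.

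**Validity of Pooled-MASE.** Safety is an elementary consequence of exact cost feedback.

**Theorem 4.1.** Under Assumptions 3.1–3.3, with probability one, every action of Pooled-MASE satisfies $g(s_h,a_h)\le b_h$.

See Appendix B for the proof.

## 5 Regret under Generalized Linear CMDP Assumptions

### 5.1 Upper Bound

We first bound the Bellman errors $e_k^t=Q_k^t-\mathcal T_kQ_{k+1}^t$.

**Lemma 5.1.** Under Assumptions 3.1–3.3, the following holds with probability at least $1-\delta/2$. Step 3 is reached, and $V_1[Q_1^t](s_1)\ge V_1^*(s_1)$ for every $t>t^\star$. Moreover, for every pool $p$ whose group contains $k$,
$$|e_k^t(s,a)|\le\min\Big\{4\epsilon,\ C\kappa\big(\beta_{p,k}+\epsilon\sqrt{d\iota}\big)\|\phi(s,a)\|_{\Lambda_p^{-1}}\Big\},$$
where the pool is taken at the start of episode $t$.

The radii depend on how noisy a sample from step $h$ is for the update at step $k$. Define
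$$v^\pi(h,k)=\mathbb E_\pi\big[\operatorname{Var}_{s'\sim\mathcal P(s_h,a_h)}V_{k+1}^*(s')\big],$$
where steps at which no action is taken contribute zero.

**Lemma 5.2.** Let $\pi$ take only safe actions. Then $\sum_hv^\pi(h,h)\le4$. If a level set $G$ consists of $J_G$ phases, then
$$\sum_{h,k\in G}v^\pi(h,k)\le8J_G|G|.$$

We can now state the main result.

**Theorem 5.3.** Under Assumptions 3.1–3.3, with probability at least $1-\delta$,
$$\sum_{t=t^\star+1}^T\big[V_r^{\pi^\star}-V_r^{\pi_t}\big]\le\sum_{t=t^\star+1}^T\big[V_1^*(s_1)-\widehat V^{\pi_t}\big]\le C\kappa\,\iota^3\,d\,\min\big\{\sqrt H,\ (MJH)^{1/4}\big\}\sqrt T.$$
The warm-up adds at most $2t^\star=\widetilde O(\kappa^2dH^2/\lambda)$.

The idea is easiest to see when $J$ is bounded. By Lemma 5.2, the pooled variances sum to $O(H)$. Thus all but $O(\sqrt H)$ steps have pooled variance at most $\sqrt H$ per episode. These steps are learned together, at cost $d(\sqrt H\,T)^{1/2}$. The remaining steps are learned separately. Their own variances sum to $O(1)$, so they cost the same amount.

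The safety margin assumed by Wachi et al. (2023) lets us round the thresholds, which gives a bound in terms of their total variation.

**Corollary 5.4.** Suppose also that $b_h\in[0,1]$ and that $\pi^\star$ satisfies $g(s_h,a_h)\le b_h-\zeta$ almost surely, for a known $\zeta\in(0,1]$. Suppose Assumption 3.2 holds for all thresholds $\tilde b_h\in[b_h-\zeta,b_h]$. Then Pooled-MASE with suitably rounded thresholds is safe, and with probability at least $1-\delta$,
$$\sum_{t=t^\star+1}^T\big[V_r^{\pi^\star}-V_r^{\pi_t}\big]\le C\kappa\,\iota^3\zeta^{-1/2}\,d\,\big((1+B)H\big)^{1/4}\sqrt T.$$

For example, with a constant margin, every monotone schedule admits regret $\widetilde O(dH^{1/4}\sqrt T)$. See Appendices C and D for the proofs. Appendix F shows that, under optimistic closure, the joint maximization can be replaced by a backward pass like that of GLM-MASE.

### 5.2 Lower Bound

**Theorem 5.5.** Let $H\ge3$, $2\le J\le H$, $d\ge4H$ and $T\ge d^2H$. There is a finite family of CMDPs, differing only in their transition kernels, with the following properties.

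1. Assumptions 3.1–3.3 hold with the identity link and $\lambda=1/(4dH)$. The conditions of Corollary 5.4 hold with $\zeta=1/5$.
2. The thresholds have at most three values, at most $J$ phases, and total variation at most $2J/5$.
3. Every algorithm that takes only safe actions has, on some member of the family, expected regret
$$\Omega\Big(d\,(JH)^{1/4}\sqrt{T/\ln H}\Big).$$

See Appendix E for the proof. For $d\ge4H$, constant $\kappa$ and $T$ beyond a polynomial in $d$ and $1/\lambda$, we obtain these minimax rates over the instances with $\lambda\ge1/(4dH)$.

| Thresholds | Minimax regret |
|---|---|
| arbitrary | $\widetilde\Theta(d\sqrt{HT})$ |
| at most $J\ge2$ phases and three values | $\widetilde\Theta(d(JH)^{1/4}\sqrt T)$ |
| variation at most $B\in[1,H]$, margin $1/5$ | $\widetilde\Theta(d(BH)^{1/4}\sqrt T)$ |

## 6 Conclusion

We improved the regret guarantee for the GSE problem in generalized linear CMDPs, in both the dimension and the horizon. With stationary dynamics, the price of the horizon depends on how much the safety threshold varies. It ranges from $H^{1/4}$ for a single change to $\sqrt H$ for arbitrary schedules, and our lower bound shows that these factors are necessary under Bellman completeness.

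# Appendices

## A Limitations

We keep three features of the original model: exact cost feedback, a minimum-eigenvalue condition, and emergency stops. Our warm-up does not depend on a margin, but it can be longer than the one stated by Wachi et al. (2023). Thresholds that depend on the trajectory, such as a remaining budget, are covered only if the assumptions hold after the budget is added to the state.

The lower bound uses finite sets $\Theta_h$ and requires $d\ge4H$. We do not claim tightness for linear CMDPs or under optimistic closure, for $H\gg d$, or for a constant threshold. We do not know whether the factor $M^{1/4}$ is needed.

## B Proofs of Proposition 3.4 and Theorem 4.1

### B.1 Proof of Proposition 3.4

Use the identity link and put $\eta=1/(2+2\alpha_{\max})$. The state $s_1$ has $2T$ actions, all with feature $e_1$. One unknown action leads to $s^+$, and the others lead to $s^-$. The features at $s^\pm$ are $x\eta e_2$, where $x\in\{1/4,1\}$ at $s^-$ and $x\in\{1/4,1/2,1\}$ at $s^+$. Both states lead to a sink with feature zero. Let $r=g=\langle\phi,e_2\rangle/2$ and $b_h=3\eta/8$.

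Take any $u=\min\{V_{\max},\langle\phi,\theta\rangle+\alpha\|\phi\|_A\}$ with $V_{\max}\ge1$, $\|\theta\|_2\le1$, $\|A\|_{\rm op}\le1$ and $0\le\alpha\le\alpha_{\max}$. It is monotone in $x$, so it has the same maximum $y$ at $s^+$ and $s^-$, and $|y|\le1/2$. Its unshielded update is therefore linear, with parameter $(y,1/2)$ in the unit ball.

The margin is $\eta/8$, and every complete episode has $\sum_h\phi\phi^\top\succeq(\eta/4)^2I$. The best safe reward is $\eta/4$ at $s^+$ and $\eta/8$ at $s^-$. If the special action is uniformly random, any algorithm misses it in all $T$ episodes with probability at least $1/2$. The expected regret is thus at least $\eta T/16$. ∎

### B.2 Proof of Theorem 4.1

The warm-up rule is safe. It is abandoned only if the features span $\mathbb R^d$. Since $f$ is injective, step 1 then recovers $\theta^g$ exactly, and all later actions lie in the true sets $\mathcal A_h(s)$. ∎

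## C Proof of Lemma 5.1

### C.1 Preliminary Lemmas

We use three standard facts for adapted sequences of length at most $TH$. Each holds simultaneously for all prefixes, with failure probability at most $2\delta'$. We write $\mathbb E_{i-1}$ for conditional expectation.

- **(F1)** If $X_i$ are martingale differences with $|X_i|\le1$, then $\sum X_i\le C\ln(2TH/\delta')\,(1+\sum\mathbb E_{i-1}X_i^2)^{1/2}$.
- **(F2)** If $Y_i\in[0,b]$, then each of $\sum Y_i$ and $\sum\mathbb E_{i-1}Y_i$ is at most twice the other plus $4b\ln(1/\delta')$.
- **(F3)** Let $z_i$ be predictable with $\|z_i\|_2\le1$, let $\eta_i$ be conditionally $R$-sub-Gaussian, and let $\Lambda=\lambda I+\sum z_iz_i^\top$. Then $\|\sum z_i\eta_i\|_{\Lambda^{-1}}^2\le R^2(\ln\det(\Lambda/\lambda)+2\ln(1/\delta'))$. Also, $\ln\det(\Lambda/\lambda)\le d\iota$.

The first two are forms of Freedman's (1975) inequality, with a dyadic union bound in (F1). The third is Theorem 1 of Abbasi-Yadkori et al. (2011).

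Apart from the nets mentioned explicitly, we apply these facts polynomially many times in $TH$. We can therefore take $\ln(1/\delta')\le C\iota$ and keep the total failure probability in this appendix below $\delta/2$. We work on the resulting event.

Assumption 3.3 gives $\sup_{s,a}|\langle\phi(s,a),y\rangle|\ge\sqrt\lambda\|y\|_2$ for all $y$. Hence
$$\underline\kappa\sqrt\lambda\,\|\theta-\theta'\|_2\le\|f_\theta-f_{\theta'}\|_\infty\le\overline\kappa\,\|\theta-\theta'\|_2.\tag{1}$$
Let $\xi_{i,k}=r_i+V_{k+1}^*(s_i')-Q_k^*(s_i,a_i)$. By stationarity, this is a martingale difference bounded by $2$, whichever step produced transition $i$.

**Lemma C.1.** For every pool $p=(G,\ell)$ and every $k$, at all times,
$$\Big\|\sum_{i\in p}w_i^2x_i\xi_{i,k}\Big\|_{\Lambda_p^{-1}}\le C\iota\,2^{-\ell}\Big(1+\sum_{i\in p}\xi_{i,k}^2\Big)^{1/2}.$$

*Proof.* This is an empirical version of Theorem 2.1 of H. Zhao et al. (2023). Number the transitions in the pool, and let $\Lambda^{(i)}$ be its matrix after the $i$-th. Write $\|\cdot\|_i$ for the norm defined by $(\Lambda^{(i)})^{-1}$. Put $\omega=2^{-\ell}$, $z_i=w_ix_i$ and $\eta_i=w_i\xi_{i,k}$, and define
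$$m_n=\sum_{i\le n}z_i\eta_i,\qquad Z_n=\max_{j\le n}\|m_j\|_j,\qquad\alpha_i=z_i^\top(\Lambda^{(i-1)})^{-1}m_{i-1}.$$
We have $\|z_i\|_{i-1}\le\omega$ and $\|\cdot\|_i\le\|\cdot\|_{i-1}$. Expanding the square at each step gives
$$\|m_j\|_j^2\le2\sum_{i\le j}\alpha_i\eta_i+\omega^2\sum_{i\le j}\eta_i^2.$$
Moreover, $|\alpha_i|\le\omega Z_{i-1}$ and $Z_n\le2\omega n$.

For each $R\in\{\omega,2\omega,4\omega,\dots\}$ up to $4\omega TH$, apply (F1) to $\alpha_i\eta_i\mathbf 1\{|\alpha_i|\le\omega R\}/(2\omega R)$. Apply (F2) to $\eta_i^2$. Given $n$, choose the smallest such $R\ge Z_n$. Then all indicators up to $n$ equal one, and $R\le\omega+2Z_n$. With $y=\omega\iota(1+\sum_{i\le n}\eta_i^2)^{1/2}\ge\omega$, we obtain $Z_n^2\le C(y+Z_n)y+y^2$. Hence $Z_n\le Cy$. ∎

For a target $u$, let $D_u=V_{k+1}[u]-V_{k+1}^*$ and $\psi_i(u)=D_u(s_i')-\mathcal PD_u(s_i,a_i)$. If $\mathcal T_ku=f_{\theta'}$, the residuals in $S_{p,k}(\theta',u)$ are exactly $\xi_{i,k}+\psi_i(u)$.

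**Lemma C.2.** Let $\mathcal U$ be a fixed class of functions within distance $\eta$ of $Q^*_{k+1}$ in supremum norm. Suppose it has an $\eta/(TH)$-net of logarithmic size at most $Cm\iota$, where $m\ge d$. Then, for every pool including $p=0$, at all times,
$$\sup_{u\in\mathcal U}\Big\|\sum_{i\in p}w_i^2x_i\psi_i(u)\Big\|_{\Lambda_p^{-1}}\le C\eta\sqrt{m\iota}.$$

*Proof.* On the net, use (F3) with $R=\eta$ and a union bound. Moving to the nearest net point changes each $\psi_i$ by at most $2\eta/(TH)$. Since $\|\sum_iw_ix_iy_i\|_{\Lambda_p^{-1}}\le\|y\|_2$ for every vector $y$, the norm changes by at most $2\eta$. ∎

By (1), the class $\{u\in\mathcal F_{k+1}:\|u-Q_{k+1}^*\|_\infty\le2\epsilon\}$ has such a net of size $(1+2\kappa TH/\sqrt\lambda)^d$. For this class, the bound in Lemma C.2 is $C\epsilon\sqrt{d\iota}$.

**Lemma C.3.** The warm-up matrix $X=\Lambda_0-\lambda I$ satisfies $X\succeq(\lambda Ht^\star/4)I$. If $S_{p,k}(\theta,u)+S_{p,k}(\theta',u)\le\rho$, then
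$$\underline\kappa\|\theta-\theta'\|_{\Lambda_p}\le\begin{cases}2\rho&\text{if }p=0,\\\rho+\|f_\theta-f_{\theta'}\|_\infty&\text{if }p\ne0.\end{cases}$$

*Proof.* For each $y$ in a $\lambda/16$-net of the unit sphere, apply (F2) to the episode sums $\sum_h\langle\phi(s_h,a_h),y\rangle^2\in[0,H]$. This gives
$$y^\top Xy\ge\lambda Ht^\star/2-CHd\iota\ge3\lambda Ht^\star/8.$$
Since $\|X\|_{\rm op}\le Ht^\star$, passing to an arbitrary unit vector loses at most $\lambda Ht^\star/8$.

Now let $\Delta=\theta-\theta'$. Subtract the two vectors inside the scores and take the inner product with $\Delta$. Because $f'\ge\underline\kappa$,
$$\underline\kappa\sum_{i\in p}w_i^2\langle x_i,\Delta\rangle^2\le\rho\|\Delta\|_{\Lambda_p}.$$
For $p=0$, use $\Lambda_0\preceq2X$. Otherwise add the inequality $\underline\kappa\lambda\|\Delta\|_2^2\le\|f_\theta-f_{\theta'}\|_\infty\|\Delta\|_{\Lambda_p}$, which follows from (1). ∎

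### C.2 Completing the Proof

*The reference is accurate.* By Lemma C.3, the warm-up features span $\mathbb R^d$. We show by backward induction that $\|\bar Q_k-Q_k^*\|_\infty\le(H-k+1)\epsilon/H$.

Write $\mathcal T_k\bar Q_{k+1}=f_{\theta'}$ with $\theta'\in\Theta_k$. By (F3) and Lemma C.2, $S_{0,k}(\theta',\bar Q_{k+1})\le C\sqrt{d\iota}$. The minimizer in step 2 has no larger score. Lemma C.3 therefore gives
$$\|\bar Q_k-\mathcal T_k\bar Q_{k+1}\|_\infty\le C\kappa\sqrt{d\iota/(\lambda Ht^\star)}\le\epsilon/H.$$
Since $\mathcal T_k$ is nonexpansive, the induction goes through. In particular,
$$|\bar\xi_{i,k}-\xi_{i,k}|\le2\epsilon.\tag{2}$$

*Optimism.* By (2), $\xi_{i,k}^2\le2\bar\xi_{i,k}^2+8\epsilon^2$. Lemma C.1 then shows that the parameters of $Q_1^*,\dots,Q_H^*$ are feasible in step 3. Thus $V_1[Q_1^t](s_1)\ge V_1^*(s_1)$.

*Bellman errors.* Every feasible $Q_k^t$ is within $2\epsilon$ of $Q_k^*$, so $|e_k^t|\le4\epsilon$. Write $\mathcal T_kQ_{k+1}^t=f_{\theta'}$. By Lemmas C.1 and C.2,
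$$S_{p,k}(\theta',Q_{k+1}^t)\le\beta_{p,k}+C\epsilon\sqrt{d\iota}.$$
The chosen $\theta_k$ has score at most $\beta_{p,k}$. Lemma C.3 gives $\underline\kappa\|\theta_k-\theta'\|_{\Lambda_p}\le2\beta_{p,k}+C\epsilon\sqrt{d\iota}$. The claim follows from the Cauchy–Schwarz inequality and $f'\le\overline\kappa$. ∎

## D Proofs of Lemma 5.2, Theorem 5.3 and Corollary 5.4

### D.1 Proof of Lemma 5.2

Fix a shift $\tau$ and an interval $I$ such that $I,I+\tau\subseteq[H]$ and $b_{h+\tau}=b_h$ for all $h\in I$. Let
$$Y_h=1-V_{h+\tau}^*(s_h)\in[0,2].$$
Freeze $Y_h$ when the episode ends, and set it to zero if the episode ends before $I$.

An action taken at a step $h\in I$ is also safe at step $h+\tau$. Since $r\ge0$,
$$V_{h+\tau}^*(s_h)\ge Q_{h+\tau}^*(s_h,a_h)\ge\mathcal PV_{h+\tau+1}^*(s_h,a_h).$$
So the conditional mean of $Y_{h+1}$, given the history and $a_h$, is at least $Y_h\ge0$. Hence $\mathbb EY_{h+1}^2-\mathbb EY_h^2\ge v^\pi(h,h+\tau)$, and telescoping gives
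$$\sum_{h\in I}v^\pi(h,h+\tau)\le4.\tag{3}$$

The choice $\tau=0$, $I=[H]$ proves the first claim. For two phases $I_1,I_2\subseteq G$, the rectangle $I_1\times I_2$ is a union of fewer than $|I_1|+|I_2|$ diagonals, and (3) applies to each. Summing $4(|I_1|+|I_2|)$ over ordered pairs of phases gives $8J_G|G|$. ∎

### D.2 The Cost of One Group

We may assume $T>t^\star$, so that $T/H\ge\iota$. Define
$$\sigma(h,k)=\frac TH+\sum_{t>t^\star}v^{\pi_t}(h,k),\qquad W(G,k)=\sum_{h\in G}\sigma(h,k).$$
For each pair $(h,k)$, apply (F2) across episodes. With probability at least $1-\delta/4$, the sum of $\xi_{i,k}^2$ over the transitions made at step $h$ after the warm-up is at most $C\sigma(h,k)$, for all pairs. A pool $p=(G,\ell)$ holds at most $|G|T$ transitions, and $|G|T\epsilon^2\le W(G,k)$. Together with (2), this gives
$$\beta_{p,k}\le C\iota\,2^{-\ell}\sqrt{W(G,k)}.\tag{4}$$

For $K\subseteq[H]$, let $\operatorname{Err}(K)$ be the sum of $|e_k^t(s_k^t,a_k^t)|$ over all actions taken at steps $k\in K$ in episodes $t>t^\star$.

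**Lemma D.1.** On these events, every group $G$ and every nonempty $K\subseteq G$ satisfy
$$\operatorname{Err}(K)\le C\kappa d\iota^3\sqrt W,\qquad W=\max_{k\in K}W(G,k).$$

*Proof.* Call an episode *irregular* if it multiplies $\det\Lambda_{(G,\ell)}$ by more than $4$ for some $\ell$. Each log-determinant grows by at most $d\iota$ in total, so there are at most $Ld\iota$ irregular episodes. During a regular episode, each of these matrices stays below four times its starting value in the semidefinite order.

Consider the transitions made at steps in $K$ during regular episodes. The *depth* of such a transition is the largest $\ell\in[L]$ for which $\|x_i\|_{\Lambda_{(G,\ell)}^{-1}}\le2^{1-\ell}$ at the start of its episode. The depth is zero if there is no such $\ell$. Let $n_\ell$ count the transitions of depth $\ell$.

A transition of depth $\ell<L$ still has norm greater than $2^{-\ell-1}$ when it enters pool $(G,\ell+1)$. It therefore multiplies that determinant by exactly $1+4^{-\ell-1}$. Consequently,
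$$n_\ell\le\min\{8d\iota4^\ell,\ |G|T\}.$$
This also holds for $\ell=L$, because $4^L\ge TH$.

By Lemma 5.1 and (4), the transitions of depth $\ell\ge1$ contribute at most
$$C\kappa\,n_\ell\big(\iota4^{-\ell}\sqrt W+2^{-\ell}\epsilon\sqrt{d\iota}\big)\le C\kappa\big(d\iota^2\sqrt W+d\iota\,\epsilon\sqrt{|G|T}\big)\le C\kappa d\iota^2\sqrt W.$$
Here we used $2^{-\ell}n_\ell\le\sqrt{8d\iota|G|T}$. There are $L\le\iota$ such depths.

At most $Cd\iota^2|G|$ transitions have depth zero or lie in irregular episodes. Each contributes at most $4\epsilon$, and $|G|\epsilon\le\sqrt{|G|}\le\sqrt W$. Adding the contributions proves the lemma. ∎

### D.3 Proof of Theorem 5.3

The first inequality follows from $V_r^{\pi^\star}\le V_1^*(s_1)$ and $\widehat V^{\pi_t}\le V_r^{\pi_t}$.

At an emergency stop, the planned and the actual value both equal $-c$. Optimism and telescoping along the trajectory therefore give
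$$V_1^*(s_1)-\widehat V^{\pi_t}\le V_1[Q_1^t](s_1)-\widehat V^{\pi_t}=\mathbb E_{\pi_t}\sum_ke_k^t(s_k,a_k).$$
Apply (F2), with failure probability $\delta/4$, to the episode sums $\sum_k\min\{|e_k^t|,4\epsilon\}\le4\sqrt H$. The regret is then at most $2\operatorname{Err}([H])+C\iota\sqrt H$, and the last term is at most $C\iota\sqrt T$.

Lemma 5.2 gives, for each level set $G$,
$$\sum_{k\in[H]}\sigma(k,k)\le5T,\qquad\sum_{k\in G}W(G,k)\le9J_G|G|T.\tag{5}$$
Apply Lemma D.1 to singletons and use the Cauchy–Schwarz inequality. For every $K\subseteq[H]$,
$$\operatorname{Err}(K)\le C\kappa d\iota^3\sum_{k\in K}\sqrt{\sigma(k,k)}\le C\kappa d\iota^3\sqrt{|K|T}.\tag{6}$$
Taking $K=[H]$ proves the bound with $\sqrt H$.

For the other bound, put $m=\sqrt{MJH}$. Call a step $k$ in a level set $G$ *heavy* if $W(G,k)>9J|G|T/m$. By (5), $G$ has at most $mJ_G/J$ heavy steps, so there are at most $m$ in total. By (6), they contribute at most $C\kappa d\iota^3\sqrt{mT}$.

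Apply Lemma D.1 to the remaining steps of each level set. Their total contribution is at most
$$C\kappa d\iota^3\sqrt{JT/m}\,\sum_G\sqrt{|G|}\le C\kappa d\iota^3\sqrt{MJHT/m}=C\kappa d\iota^3\sqrt{mT}.$$
Since $\sqrt m=(MJH)^{1/4}$, the theorem follows. ∎

### D.4 Proof of Corollary 5.4

Keep $\tilde b_h=\tilde b_{h-1}$ whenever this value lies in $[b_h-\zeta,b_h]$. Otherwise, and at $h=1$, choose a multiple of $\zeta/2$ in $[b_h-3\zeta/4,\,b_h-\zeta/4]$.

Between two such choices, $b$ moves by more than $\zeta/4$. So $\tilde b$ has at most $1+4B/\zeta$ phases and at most $4/\zeta$ values. Every action that is safe for $\tilde b$ is safe for $b$, and $\pi^\star$ is feasible for $\tilde b$.

Use $\tilde b$ in steps 2 and 3 and apply Theorem 5.3. Its proof does not require the warm-up actions to satisfy the rounded thresholds. ∎

## E Proof of Theorem 5.5

We embed about $\sqrt{JH}$ linear bandits that share their action features. Each play gives information about all of them, so we make the information about the other bandits very noisy. By (3), this is possible only if each time shift is used rarely between threshold changes. This is a property of Sidon type. The final step is the usual hypercube argument, as in Zhou et al. (2021).

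### E.1 Choosing the Schedule

**Lemma E.1.** There are disjoint sets $D,E\subseteq[H-2]$ and a number $1\le\nu\le\min\{H,C\ln H\}$ with the following properties.

1. We have $n:=|D|\ge\sqrt{JH}/C$ and $2|E|+2\le J$.
2. Let $\tau\ne0$, and let $I$ be an interval with $I,I+\tau\subseteq[H-2]$. Call $j$ a *match* if $j,j+\tau\in D$, and a *block* if $j\in E$ and $j+\tau\notin E$. If $I$ contains no block, it contains at most $\nu$ matches.

*Proof.* Put $\rho=\frac1{10}\sqrt{J/H}$. If $\rho(H-2)<16$, then $\sqrt{JH}\le480$, and we take $D=\{1\}$, $E=\emptyset$ and $\nu=1$.

Otherwise, place each index independently in $D$ with probability $\rho$, in $E$ with probability $\rho^2$, or in neither. By Chebyshev's inequality, $|D|\ge\rho(H-2)/2$ except with probability $1/4$. If $2|E|+2>J$, then $|E|\ge J/4$. This has probability at most $1/25$ by Markov's inequality.

Fix $\tau$ and $I$, and split $I$ by the parity of $\lfloor j/|\tau|\rfloor$. Within one class, the pairs $\{j,j+\tau\}$ are disjoint and hence independent. Each is a match with probability $\rho^2$ and a block with probability $\rho^2(1-\rho^2)\ge\rho^2/2$. Thus, within the class,
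$$\mathbb E\big[(3/2)^{\#\text{matches}}\,\mathbf 1\{\text{no block}\}\big]\le1.$$
By Markov's inequality and a union bound, the second property fails with probability at most $4H^3(2/3)^{\nu/2}$. This is at most $1/4$ for $\nu=C\ln H$, so suitable sets exist. We may replace $\nu$ by $\min\{\nu,H\}$. ∎

Set $b_H=1$, $b_h=0.6$ for $h\in E$, and $b_h=0.2$ otherwise. There are at most $2|E|+2\le J$ phases, and the total variation is at most $2J/5$.

### E.2 The Instances

There are three kinds of states:

- *clock states* $(j,z)$, with $j\in[H-1]$ and a set of *tickets* $z\subseteq D$;
- *line states* $y_i$, for $\min D+2\le i\le H$;
- a sink.

The initial state is $(1,\emptyset)$, and $\gamma=1$. Actions have the following types. Unavailable actions are copies of *quit*, and unspecified rewards and costs are zero.

- *Quit* is available everywhere and leads to the sink.
- *Advance$_j$* is available at $(j,z)$ for $j\le H-2$ and leads to $(j+1,z')$. It costs $0.4$ if $j\in E$. If $j\notin D$, then $z'=\emptyset$. If $j\in D$, the agent also picks $a\in\{\pm1\}^q$, and $z'$ is drawn as described below.
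- *Move$_i$* leads to $y_i$. It is available at $y_{i-1}$, and at $(j,z)$ when $i-2\in z$.
- *Cash* is available at $y_H$. It has reward $1$ and cost $0.8$, and leads to the sink.

There are fewer than $2H$ types. Let $q$ be $d$ minus their number, so that $q\ge d/2$. The feature of an action is $(e_{\rm type},a/\sqrt q)/\sqrt2$, with $a=0$ when no vector is picked. The cost is linear in the features. Lowering any threshold by at most $1/5$ leaves the safe sets unchanged, and these sets are never empty.

For $j,k\in D$, let $\mu_{jk}=1/(4n)$ if $j=k$ and $\mu_{jk}=1/(4\nu)$ otherwise. Let $\mu_{jk}=0$ for all other pairs. Define $U_k(j)=0$ if $k=H+1$, if $j=H-1$, or if advance$_j$ is unsafe at step $k$. Otherwise define
$$U_k(j)=U_{k+1}(j+1)+\mu_{jk}.$$
Then $U_j(j)=|D\cap[j,H]|/(4n)\le1/4$. For $k\neq j$, the recursion stops at the first block for the shift $k-j$. So Lemma E.1 gives $U_k(j)\le1/4$ in this case too.

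The instances are indexed by $\vartheta=(\vartheta_k)_{k\in D}$ with $\vartheta_k\in\{\pm1\}^q$. Put $\Delta=1/(10\sqrt{n\nu T})$. After advance$_j$ with $j\in D$ and vector $a$, each $k\in D$ enters $z'$ independently with probability
$$\frac{\mu_{jk}-\Delta\operatorname{ham}(a,\vartheta_k)}{1-U_{k+1}(j+1)},\tag{7}$$
where $\operatorname{ham}$ is the Hamming distance. Since $T\ge d^2H$ and $n,\nu\le H$, we have $\Delta q\le\mu_{jk}/2$. Thus (7) lies in $[\mu_{jk}/2,\,4\mu_{jk}/3]\subseteq(0,1/3]$.

### E.3 Verifying the Assumptions

Cash is safe only at step $H$, so $V_k^*(y_i)=\mathbf 1\{i=k\}$. Ticket $k$ is therefore worth one at step $k+1$ and nothing at other steps. Backward induction using (7) gives
$$Q_k^*(\text{advance}_j,a)=U_{k+1}(j+1)+\mu_{jk}-\Delta\operatorname{ham}(a,\vartheta_k)\,\mathbf 1\{j,k\in D\},$$
$$V_k^*(j,z)=\begin{cases}1&\text{if }k-1\in z,\\U_k(j)&\text{otherwise.}\end{cases}$$

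Since $\operatorname{ham}(a,\vartheta_k)=(q-\langle a,\vartheta_k\rangle)/2$, the coefficient of $a$ does not depend on $j$. So $Q_k^*$ is linear in the features, with values in $[0,1]$. Let $\Theta_k$ be the set of its parameters as $\vartheta$ varies. The function $V_{k+1}^*$ does not depend on $\vartheta$, so every $u\in\mathcal F_{k+1}$ has $V_{k+1}[u]=V_{k+1}^*$. Hence $\mathcal T_ku=Q_k^*\in\mathcal F_k$, and Assumption 3.2 holds.

For the warm-up, advance with independent uniform vectors $a$. If the decision at step $\min D$ produces ticket $\min D$, use it, follow the line and cash. Otherwise advance to the end and quit.

This rule is safe and uses each type with probability at least $1/(8n)$. The cross terms between types and vectors have mean zero. The expected sum of $\phi\phi^\top$ is therefore at least $\frac12\min\{1/(8n),1/q\}I\succeq I/(4d)$. This is Assumption 3.3 with $\lambda=1/(4dH)$.

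### E.4 Bounding the Regret

The expected regret equals the expected sum of the nonnegative gaps $V_h^*(s_h)-Q_h^*(s_h,a_h)$. On an actual trajectory, a clock state visited at step $h$ has $j=h$.

For episode $t$ and $k\in D$, let $\mathcal E_{t,k}$ be the event that no decision $j<k$ produced its own ticket $j$. Each decision does so with probability at most $1/(3n)$, so $\Pr[\mathcal E_{t,k}]\ge2/3$. Let $a_{t,k}$ be the vector played at step $k$, or the all-ones vector if none is played.

We claim that the total gap in episode $t$ is at least
$$\Delta\sum_{k\in D}\mathbf 1\{\mathcal E_{t,k}\}\operatorname{ham}(a_{t,k},\vartheta_k).\tag{8}$$
Playing $a$ at step $k$ has gap at least $\Delta\operatorname{ham}(a,\vartheta_k)$. Now suppose the agent leaves the clock states at step $j$, and $\mathcal E_{t,k}$ holds for some $k\ge j$. Then it does not hold ticket $j-1$, so leaving has value zero. The gap is $U_j(j)\ge\Delta q\,|D\cap[j,H]|$, which covers all the remaining terms of (8).

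Let $\vartheta$ and $\vartheta'$ differ only in coordinate $i$ of $\vartheta_k$. Only the probability of ticket $k$ changes, and it changes by at most $4\Delta/3$. Bernoulli laws satisfy $\operatorname{KL}(x\,\|\,y)\le(x-y)^2/(y(1-y))$. By the chain rule, the laws of the whole interaction satisfy
$$\operatorname{KL}(P_\vartheta\,\|\,P_{\vartheta'})\le T\sum_{j\in D}\frac{16\Delta^2}{3\mu_{jk}}\le\frac{128}3\,n\nu T\Delta^2<\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
$$P_\vartheta\big[\mathcal E_{t,k},\ (a_{t,k})_i\ne\vartheta_{k,i}\big]+P_{\vartheta'}\big[\mathcal E_{t,k},\ (a_{t,k})_i\ne\vartheta'_{k,i}\big]\ge\frac23-\frac12=\frac16.$$
Average (8) over $\vartheta$ and sum over $t$. The average expected regret is at least
$$\frac{\Delta nqT}{12}=\frac q{120}\sqrt{\frac{nT}\nu}=\Omega\Big(d(JH)^{1/4}\sqrt{T/\ln H}\Big).\qquad∎$$

## F A Backward Pass under Optimistic Closure

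**Proposition F.1.** Suppose also that $\mathcal T_hu\in\mathcal F_h$ for every $u=\min\{V_{\max},f_\theta+\|\phi\|_A\}$ with $\theta\in\Theta_{h+1}$ and $0\preceq A\preceq I$, where $V_{\max}\ge1$. Multiply $t^\star$ by $Cd\iota$. Then the joint maximization in step 3 can be replaced by $H$ successive feasibility problems in $\mathbb R^d$. Theorem 4.1 still holds, and Theorem 5.3 holds with an extra factor $\sqrt\iota$.

For the identity link and convex $\Theta_h$, these feasibility problems are convex.

*Proof.* Put $\eta=\epsilon/\sqrt d$. Let $\mathcal U_k$ consist of the functions $u$ of the stated form with $\theta\in\Theta_k$, $\|u-Q_k^*\|_\infty\le\eta$ and $\|f_\theta-Q_k^*\|_\infty\le1$. We have $|\|\phi\|_A-\|\phi\|_{A'}|\le\|A-A'\|_{\rm op}^{1/2}$. With (1), this shows that Lemma C.2 applies to $\mathcal U_k$ with $m=d^2$. Its bound is again $C\epsilon\sqrt{d\iota}$.

For $k=H,\dots,1$, consider the warm-up pool and the at most $2L$ pools whose groups contain $k$. Set $\rho_0=C\sqrt{d\iota}$, and $\rho_p=\beta_{p,k}+C\epsilon\sqrt{d\iota}$ for $p\ne0$. Choose any $\theta\in\Theta_k$ with $S_{p,k}(\theta,Q_{k+1}^t)\le\rho_p$ on all these pools. If there is none, use the reference functions for this episode.

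If $k=H$ or $Q^t_{k+1}\in\mathcal U_{k+1}$, the parameter $\theta'$ of $\mathcal T_kQ_{k+1}^t$ is feasible. Lemma C.3 for $p=0$ gives $\|f_\theta-f_{\theta'}\|_\infty\le\epsilon$. The same lemma then gives $\underline\kappa\|\theta-\theta'\|_{\Lambda_p}\le4\rho_p$ for each of these pools. Define
$$A=16\kappa^2(2L+1)\Big(\sum_p\Lambda_p/\rho_p^2\Big)^{-1},\qquad Q_k^t=\min\{V_{\max},\,f_\theta+\|\phi\|_A\}.$$
By the Cauchy–Schwarz inequality,
$$|f_\theta-f_{\theta'}|\le\|\phi\|_A\le C\kappa\sqrt\iota\,\min_p\rho_p\|\phi\|_{\Lambda_p^{-1}}.$$
The longer warm-up ensures $\|A\|_{\rm op}^{1/2}\le\eta/(2H)$. Backward induction now gives
$$Q_k^*\le Q_k^t\le\mathcal T_kQ_{k+1}^t+2\|\phi\|_A\le Q_k^*+(H-k+1)\eta/H,$$
so that $Q_k^t\in\mathcal U_k$.

Thus optimism holds, and the positive part of $e_k^t$ satisfies the bound of Lemma 5.1 with an extra factor $\sqrt\iota$. Appendix D applies with $|e_k^t|$ replaced by this positive part. Actions are still chosen from the true safe sets, so safety is unchanged. ∎
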